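# Comparing Discounted Experiments by Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Renou and Venel's theorem that $\delta$-sufficiency characterizes the more valuable experiment in discounted problems. The proof fits one experiment to the other by least squares and uses the residual as a payoff function. It treats finite and infinite horizons alike, and it covers controlled information and changing states.

## 1 Introduction

Suppose that one source of information serves a decision-maker at least as well as another, whatever decision she has to repeat. How can she use the first source to imitate the second? Renou and Venel (2024) show that, once periods are weighted by the discount factor, an exact imitation exists. An experiment $f$ is more valuable than an experiment $g$ if, and only if, the mixture $\sum_t\delta_tf^t$ can be garbled into the mixture $\sum_t\delta_tg^t$. They call this property $\delta$-sufficiency, and they extend the result to decisions that affect future signals and to states that change over time. We give a simpler proof of their theorem and of both extensions.

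The difficult direction leads from payoffs to the garbling. Ask a decision-maker who observes $f$ to report histories of $g$, and *allow her to abstain*. Choose the reporting rule whose discounted law of states and reports is closest, in least squares, to the law under $g$. Let $u$ be the residual, and pay her according to $u$. Because the fit is optimal, no strategy under $f$ earns more than the fitted rule, while truthful reporting under $g$ earns $\|u\|^2$ more. So if $f$ is more valuable, then $u=0$. A perfect fit uses all the available probability, so she never abstains, and the fitted rule is the garbling.

Abstention makes the set of rules compact even when there are infinitely many histories to report. One minimization therefore covers every horizon. We do not invoke Blackwell's theorem, Kuhn's theorem, or a separation, minimax or fixed-point theorem, and we need no second argument to pass from finite to infinite horizons.

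The closest papers are Renou and Venel (2024) and Whitmeyer and Williams (2024), who concurrently obtained the basic result in terms of posterior beliefs. Section 5 compares their proofs with ours. We caution that the theorems below are not new and that the individual tools are classical. Our contribution is the argument, given in full in the Appendix.

## 2 An Introductory Example

We begin with a variant of Renou and Venel's opening example, which shows how a failed imitation produces a decision problem. There are two equally likely states, $0$ and $1$, and two equally weighted periods. The experiment $f$ is silent in the first period and reveals the state in the second. The experiment $g$ sends a first-period signal $y\in\{0,1\}$, equal to the state with probability $q\ge1/2$, and nothing afterwards.

Label the histories of $g$ by pairs $(t,y)$. The discounted probability of the state $\theta$ and the history $(t,y)$ is $q/4$ if $y=\theta$, and $(1-q)/4$ otherwise. To imitate this law with $f$, draw the label $t$ with a fair coin. In the first period, draw $y$ with another fair coin. In the second, set $y=\theta$ with probability $s$. The discounted accuracy is $1/4+s/2$, so the imitation can be made exact when $q\le3/4$.

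When $q>3/4$, take $s=1$ and subtract the imitation from the target. The residual $u$ has eight entries. It equals $c=(q-3/4)/4$ where $y=\theta$, and $-c$ elsewhere. Read as a payoff function, $u$ is a bet on the state. The bet earns $c(2q-1)$ under $g$ and at most $c/2$ under $f$. The gap is $8c^2$, which is the sum of the squared residuals.

## 3 Formulation of the Problem

### 3.1 The Problem

The model is that of Renou and Venel. The periods are $t=1,\dots,T$, with $T\le\infty$. The set of states $\Theta$ and the signal sets $X_t$ and $Y_t$ are finite and nonempty. Superscripts denote sequences, so $x^t=(x_1,\dots,x_t)\in X^t$.

**Experiments.** An experiment $f$ consists of kernels $f_t:\Theta\times X^{t-1}\to\Delta(X_t)$. They induce a law $f^t(\cdot\mid\theta)$ on the set $\mathcal X_t=X^t$ of period-$t$ histories. Let $\mathcal X$ be the disjoint union of the sets $\mathcal X_t$. The experiment $g$ has signals in $Y_t$, and $g^t$, $\mathcal Y_t$ and $\mathcal Y$ are defined in the same way.

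**Discount factors.** We fix a probability distribution $\delta$ on the periods. Some weights may be zero. For finite $n\le T$, put $\varepsilon_n=\sum_{t>n}\delta_t$. Whatever the horizon, $\inf_n\varepsilon_n=0$.

**Decision problems.** A problem $(A,u)$ consists of a finite nonempty action set $A$ and a function $u:\Theta\times A\to\mathbb R$. The total payoff is $\sum_t\delta_tu(\theta,a_t)$.

**Strategies.** A strategy $\sigma$ for $f$ consists of kernels $\sigma_t:A^{t-1}\times X^t\to\Delta(A)$. In state $\theta$ it induces a law $\mathbb P_{\theta,f,\sigma}$ on plays. Strategies for $g$ are denoted $\tau$.

**Definition 1.** The experiment $f$ is *more valuable* than $g$ if, for every problem and every $\tau$, there is a $\sigma$ whose expected total payoff is at least that of $\tau$ in every state.

### 3.2 Outcomes as Matrices

The *outcome* of $\sigma$ is the probability distribution on $\Theta\times A$ given by
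$$O_f(\sigma)(\theta,a)=\frac1{|\Theta|}\sum_t\delta_t\,\mathbb P_{\theta,f,\sigma}(a_t=a).$$
Define $O_g(\tau)$ likewise. Equal outcomes give equal expected payoffs in every state.

For two arrays, write $\langle u,N\rangle$ for the sum of the entrywise products, and put $\|u\|^2=\langle u,u\rangle$. The payoff of $\sigma$, averaged over states, is $\langle u,O_f(\sigma)\rangle$. Hence, if $f$ is more valuable than $g$, then for every problem and every $\tau$,
$$\langle u,O_g(\tau)\rangle\le\langle u,O_f(\sigma)\rangle\quad\text{for some }\sigma.\tag{V}$$

For $x\in\mathcal X_t$ and $y\in\mathcal Y_t$, put
$$F(\theta,x)=\frac{\delta_tf^t(x\mid\theta)}{|\Theta|},\qquad G(\theta,y)=\frac{\delta_tg^t(y\mid\theta)}{|\Theta|}.$$
Each of these matrices has total mass one.

Given the history $x^t$, the action $a_t$ has probability $\sum_{a^{t-1}}\prod_{s\le t}\sigma_s(a_s\mid a^{s-1},x^s)$, which does not involve $\theta$. These numbers form a stochastic matrix on $\mathcal X\times A$, which we also call $\sigma$. Conversely, each such matrix is a strategy that ignores past actions. With this convention,
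$$O_f(\sigma)=F\sigma,\qquad O_g(\tau)=G\tau.$$
We only multiply nonnegative matrices, so products are associative even when the index sets are infinite.

## 4 Comparing Experiments in Discounted Problems

### 4.1 The Basic Theorem

If $G=F\gamma$ for a stochastic matrix $\gamma$, the decision-maker can reproduce the outcome of any $\tau$ by playing $\gamma\tau$. The main theorem says that this is the only way for $f$ to be more valuable than $g$.[^1]

[^1]: Theorem numbers and comments on proofs refer to the version of Renou and Venel's paper in which Blackwell's theorem is Theorem 1. The version dated April 8, 2025 numbers it Theorem 0.

**Theorem 1** (Renou and Venel, Theorem 2). *The following are equivalent.*

1. *The experiment $f$ is more valuable than $g$.*
2. *For every problem and every $\tau$, there is a $\sigma$ with $O_f(\sigma)=O_g(\tau)$.*
3. *($\delta$-sufficiency.) There is a stochastic matrix $\gamma$ on $\mathcal X\times\mathcal Y$ with $G=F\gamma$. That is,*
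$$\delta_tg^t(y\mid\theta)=\sum_s\sum_{x\in\mathcal X_s}\delta_sf^s(x\mid\theta)\,\gamma(x,y)\qquad\text{for all }\theta,\ t\text{ and }y\in\mathcal Y_t.$$

The proof minimizes $\|G-F\gamma\|^2$ over nonnegative matrices whose rows sum to *at most* one. The mass missing from a row is the probability of abstaining. Either the minimizer gives the garbling, or its residual $u$ gives a counterexample. In the latter case, $g$ beats $f$ on average by at least $\|u\|^2-2\varepsilon_n$ in the problem with payoff $u$ whose actions are the histories of length at most $n$.

### 4.2 Controlling Information

We now let actions affect future signals. After acting in period $t$, the decision-maker observes a control $k_t$ in a finite nonempty set $K_t$. The kernels $f_t$ and $g_t$ may depend on past controls.

**Histories.** Now $\mathcal X_t=X^t\times K^{t-1}$ and $\mathcal Y_t=Y^t\times K^{t-1}$. For $h=(x^t,k^{t-1})$, let $h_s=(x^s,k^{s-1})$ be its period-$s$ prefix, and put
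$$f(h\mid\theta)=\prod_{s\le t}f_s(x_s\mid x^{s-1},k^{s-1},\theta),\qquad F(\theta,h)=\frac{\delta_tf(h\mid\theta)}{|\Theta|}.$$
Define $G$ on $\Theta\times\mathcal Y$ in the same way.

**Decision problems.** A problem $(A,u,\kappa)$ also specifies a *control map*, that is, kernels $\kappa_t:A\times K^{t-1}\to\Delta(K_t)$. For a period-$t$ history $h$ of either experiment, with past controls $k^{t-1}$, let $\kappa_h$ be the stochastic matrix $\kappa_h(a,k)=\kappa_t(k\mid a,k^{t-1})$.

**Strategies.** A strategy may depend on the history and on past actions. Definition 1, the definition of outcomes and property (V) carry over unchanged.

A strategy is *simple* if it ignores past actions, so that it is a stochastic matrix on $\mathcal X\times A$. Its outcome is $F^{\kappa,\sigma}\sigma$, where
$$F^{\kappa,\sigma}(\theta,h)=F(\theta,h)\prod_{s<t}(\sigma\kappa_{h_s})(h_s,k_s)\qquad\text{for }h=(x^t,k^{t-1}).$$
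Define $G^{\kappa,\tau}$ likewise. These formulas also make sense for a countable action set.

A *test kernel* $\xi$ is a control map whose action set is $\mathcal Y$. Truthful reporting under $g$ is the identity matrix $\mathrm{id}$ on $\mathcal Y$. In Renou and Venel's notation, for $b\in\mathcal Y_t$ and $h\in\mathcal X_t$,
$$|\Theta|\,G^{\xi,\mathrm{id}}(\theta,b)=\delta_t\,\mathbb P_{\theta,g,\xi}(b),\qquad |\Theta|\,F^{\xi,\gamma}(\theta,h)=\delta_t\,\mathbb P_{\theta,f,\xi\circ\gamma}(h).$$

**Theorem 2** (Renou and Venel, Theorem 4). *For controlled experiments, the following are equivalent.*

1. *The experiment $f$ is more valuable than $g$.*
2. *For every problem $(A,u,\kappa)$ and every $\tau$, there is a $\sigma$ with $O_f(\sigma)=O_g(\tau)$.*
3. *($\delta$-sufficiency.) For every test kernel $\xi$, there is a stochastic matrix $\gamma$ on $\mathcal X\times\mathcal Y$ with $G^{\xi,\mathrm{id}}=F^{\xi,\gamma}\gamma$.*

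The last equation is nonlinear in $\gamma$. It becomes linear once each row of $\gamma$ is multiplied by the probabilities of the controls leading to it. In these variables the proof of Theorem 1 applies again, with abstention expressed by turning one family of equations into inequalities.

### 4.3 Time-varying States

We return to exogenous signals and draw a sequence of states $(\theta_t)_t$ from a fixed law $p$. The signals may depend on this sequence, and the period-$t$ payoff is $u(\theta_t,a_t)$. Definition 1 now compares expected payoffs under $p$. For $x\in\mathcal X_t$, put
$$F(\theta,x)=\delta_t\,\mathbb P_{p,f}(\theta_t=\theta,\ x^t=x),\qquad O_f(\sigma)(\theta,a)=\sum_t\delta_t\,\mathbb P_{p,f,\sigma}(\theta_t=\theta,\ a_t=a),$$
and similarly for $g$. As before, $F$ and $G$ have mass $\delta_t$ in period $t$, the outcomes are $F\sigma$ and $G\tau$, and expected payoffs are inner products with $u$.

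**Theorem 3** (Renou and Venel, Theorem 5). *With these definitions, the following are equivalent.*

1. *The experiment $f$ is more valuable than $g$.*
2. *For every problem and every $\tau$, there is a $\sigma$ with $O_f(\sigma)=O_g(\tau)$.*
3. *($\delta$-sufficiency.) There is a stochastic matrix $\gamma$ on $\mathcal X\times\mathcal Y$ with $G=F\gamma$.*

## 5 Related Literature and Discussion

The static comparison is due to Blackwell (1951, 1953), and Greenshtein (1996) extended it to general sequential problems. Short proofs of the finite static theorem include those of Leshno and Spector (1992), Perez-Richet (2017) and de Oliveira (2018). We follow de Oliveira in treating the easy direction as a composition of stochastic maps.

Renou and Venel reach the garbling in four stages. Kuhn's theorem gives convexity, a separation argument gives statement (2), and truthful reporting gives statement (3) for finite $T$. Cantor's intersection theorem is then applied to a sequence of approximate garblings to treat $T=\infty$. We keep their use of truthful reporting, and their choice of test kernel in the easy direction of Theorem 2. The other three stages are replaced by one minimization and a count of total mass.

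The change also avoids two difficulties in their last stage. A stochastic garbling into the histories of length at most $n$ cannot match $G$ on all those histories when $\varepsilon_n>0$, because the total masses differ. Moreover, the stochastic garblings into an infinite set are not compact in the product topology. For controlled experiments, they treat $T=\infty$ by analogy with the uncontrolled case. Our proof covers that case explicitly, including periods of zero weight.

Whitmeyer and Williams (2024) reduce the basic comparison to the convex order between discounted distributions of posteriors. The reduction is brief. To obtain a garbling from it when $T=\infty$, however, one needs Blackwell's theorem for infinite signal spaces, which contains the main difficulty. That route also does not cover controlled information. For a treatment of general signal spaces through weak compactness and locally convex separation, see Hogeboom-Burr and Yüksel (2020).

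Our tools are familiar ones. Lemma 1 is the nearest-point construction of a separating hyperplane, as in von Neumann and Morgenstern (1944) and Blackwell (1956). For finite $T$ without controls, our argument is thus the usual separation proof with the hyperplane written down. The savings come at the full strength of the theorems. Substochastic kernels are a standard way to recover compactness in statistical decision theory, and Lehrer and Shmaya (2008) study withdrawal as a feature of the decision problem itself. The variables in Lemma 2 are the realization plans of the sequence form (von Stengel, 1996), and the reduction to simple strategies is in the spirit of Derman and Strauch (1966).

Finally, Renou and Venel suggest checking controlled $\delta$-sufficiency by finding a fixed point of a correspondence, for each $\xi$. Lemma 2 shows that, for finite $T$ and given $\xi$, the check is a single linear feasibility problem.

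## Appendix A. Proofs

Arrays on a countable set carry the topology of pointwise convergence. A countable product of copies of $[0,1]$ is compact, by the diagonal argument. A constraint $\sum_ic_iz_i\le z_0$ with nonnegative terms defines a closed set, because it amounts to the same constraint on every finite partial sum. Arrays indexed by a subset of $\mathcal Y$ are extended by zero.

### A.1 The Least-squares Residual

**Lemma 1.** *Let $G$ be a probability vector on a countable set, and let $C$ be a nonempty compact convex set of subprobability vectors on that set. There is an $M\in C$ such that $u=G-M$ satisfies*
$$\langle u,N\rangle\le\langle u,G\rangle-\|u\|^2\qquad\text{for all }N\in C.$$
*The entries of $u$ lie in $[-1,1]$.*

**Proof.** The function $N\mapsto\|G-N\|^2$ is finite and is the supremum of its finite partial sums. It is therefore lower semicontinuous and has a minimizer $M\in C$. For $N\in C$ and $0<\lambda\le1$, convexity gives
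$$0\le\|u-\lambda(N-M)\|^2-\|u\|^2=-2\lambda\langle u,N-M\rangle+\lambda^2\|N-M\|^2.$$
Dividing by $\lambda$ and letting $\lambda\to0$ yields $\langle u,N\rangle\le\langle u,M\rangle=\langle u,G\rangle-\|u\|^2$. The last claim holds because $G$ and $M$ have entries in $[0,1]$. ∎

### A.2 Proof of Theorems 1 and 3

The same argument proves both theorems.

**(2) ⇒ (1).** Equal outcomes give equal expected payoffs.

**(3) ⇒ (2).** Take $\sigma=\gamma\tau$. Then $F\sigma=F\gamma\tau=G\tau$.

**(1) ⇒ (3).** *Fit.* Let $\Gamma$ be the compact convex set of nonnegative matrices on $\mathcal X\times\mathcal Y$ whose rows sum to at most one. The linear map $\gamma\mapsto F\gamma$ sends $\Gamma$ to subprobability vectors, and it is continuous because $F$ is summable. Apply Lemma 1 to its image. This gives $\gamma\in\Gamma$ and the residual $u=G-F\gamma$.

*Pay the residual.* Fix a finite $n\le T$. Consider the problem with actions $A=\mathcal Y_1\cup\dots\cup\mathcal Y_n$ and payoff $u$. Let $\tau$ report the true history up to period $n$ and play a fixed action afterwards. Then $G\tau$ is obtained from $G$ by moving mass $\varepsilon_n$. The strategy $\sigma$ supplied by (V) belongs to $\Gamma$, so
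$$\langle u,G\rangle-2\varepsilon_n\ \le\ \langle u,G\tau\rangle\ \le\ \langle u,F\sigma\rangle\ \le\ \langle u,G\rangle-\|u\|^2.$$
Since $\inf_n\varepsilon_n=0$, we get $u=0$, that is, $G=F\gamma$.

*Count the mass.* Both $F$ and $F\gamma=G$ have total mass one. So row $x$ of $\gamma$ sums to one whenever column $x$ of $F$ is nonzero. Replacing the other rows by arbitrary probability vectors makes $\gamma$ stochastic and leaves $F\gamma$ unchanged. ∎

### A.3 Proof of Theorem 2

For a history $h$, let $hk$ denote $h$ followed by the control $k$. Let $h^-$ denote $h$ without its last signal, so that $h^-=\varnothing$ in period 1 and $h^-=h_{t-1}k_{t-1}$ in period $t>1$. Call $h$ *possible* if $f(h\mid\theta)>0$ for some $\theta$. Prefixes of possible histories are possible.

Fix a finite or countable action set and a control map $\kappa$. A *plan* is a pair $(w,r)$ of nonnegative arrays such that, for all $h$ and $k$,
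$$w(\varnothing)=1,\qquad\sum_kw(hk)=w(h^-),\tag{P1}$$
$$\sum_ar(h,a)\,\kappa_h(a,k)=w(hk).\tag{P2}$$
Summing (P2) over $k$ gives $\sum_ar(h,a)=w(h^-)$. In particular, all entries of a plan lie in $[0,1]$.

**Lemma 2.** *(i) Every strategy has outcome $Fr$ for some plan $(w,r)$.*

*(ii) If nonnegative arrays $(w,r)$ satisfy (P1) and (P2) at every possible history, then some simple strategy has outcome $Fr$.*

*The same holds for $g$.*

**Proof.** (i) For $h=(x^t,k^{t-1})$, the probability of $(h,a_t)$ in state $\theta$ is $f(h\mid\theta)\,r(h,a_t)$, where
$$r(h,a_t)=\sum_{a^{t-1}}\ \prod_{s\le t}\sigma_s(a_s\mid a^{s-1},h_s)\prod_{s<t}\kappa_{h_s}(a_s,k_s).$$
So the outcome is $Fr$. Define $w$ by $w(\varnothing)=1$ and (P2). Summing the display over $a_t$ gives $w(h^-)$, which proves (P1).

(ii) Since $\sum_ar(h,a)=w(h^-)$ at possible histories, there is a stochastic matrix $\sigma$ with $r(h,a)=w(h^-)\sigma(h,a)$ at all of them. There, (P2) reads $w(hk)=w(h^-)(\sigma\kappa_h)(h,k)$. Iterating along the prefixes of $h$ gives $F(\theta,h)w(h^-)=F^{\kappa,\sigma}(\theta,h)$. At impossible histories both sides vanish. Hence $Fr=F^{\kappa,\sigma}\sigma$. ∎

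We turn to the three implications.

**(2) ⇒ (1).** Again, equal outcomes give equal expected payoffs.

**(3) ⇒ (2).** By Lemma 2, we may take $\tau$ to be simple. Define a test kernel by $\xi_h=\tau\kappa_h$. Let $\gamma$ be given by (3), and put $\sigma=\gamma\tau$. Since $\sigma\kappa_h=\gamma\xi_h$, we have $F^{\kappa,\sigma}=F^{\xi,\gamma}$. Since $\tau\kappa_h=\xi_h$, we have $G^{\kappa,\tau}=G^{\xi,\mathrm{id}}$. Therefore
$$F^{\kappa,\sigma}\sigma=F^{\xi,\gamma}\gamma\tau=G^{\xi,\mathrm{id}}\tau=G^{\kappa,\tau}\tau.$$

**(1) ⇒ (3).** Fix $\xi$ and write $G^*=G^{\xi,\mathrm{id}}$. This is a probability vector on $\Theta\times\mathcal Y$. Condition (R2) and the maps $\rho_t$ below matter only if some $\delta_t$ is zero.

*Fit.* Let $R$ be the set of pairs $(w,r)$ with entries in $[0,1]$ that satisfy (P1) and
$$\sum_{b\in\mathcal Y}r(h,b)\,\xi_h(b,k)\le w(hk)\qquad\text{for all }h,k,\tag{R1}$$
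$$\sum_{b\in\mathcal Y_t}r(h,b)=w(h^-)\qquad\text{whenever }h\in\mathcal X_t\text{ and }\delta_t=0.\tag{R2}$$
This set is compact and convex. It contains the plan of any strategy that reports an element of $\mathcal Y_t$ in each period $t$, so it is nonempty. On $R$, for all $h$, $\theta$ and $t$,
$$\sum_br(h,b)\le w(h^-),\qquad\sum_{h\in\mathcal X_t}f(h\mid\theta)\,w(h^-)=1.\tag{M}$$
The inequality is (R1) summed over $k$. The identity follows from (P1) by induction on $t$, summing first over the last signal and then over the last control.

By (M), period $t$ contributes mass at most $\delta_t$ to $Fr$. So $Fr$ is a subprobability vector, and the series defining its entries converge uniformly on $R$. Thus $(w,r)\mapsto Fr$ is linear and continuous. Apply Lemma 1 to its image, with target $G^*$. This gives $(w,r)\in R$ and the residual $u=G^*-Fr$.

*Pay the residual.* Fix a finite $n\le T$, and take actions $A=\mathcal Y_1\cup\dots\cup\mathcal Y_n$ and payoff $u$. If $\delta_t>0$, let $\rho_t:A\to\mathcal Y$ be the inclusion. If $\delta_t=0$, let $\rho_t$ be any map from $A$ to $\mathcal Y_t$ that fixes the points of $A\cap\mathcal Y_t$. Use the control map $\kappa_h(a,k)=\xi_h(\rho_t(a),k)$ in period $t$.

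Let $\tau$ report the true history up to period $n$ and play a fixed action afterwards. Each $\rho_t$ with $t\le n$ fixes the true report, so the controls follow $\xi$ up to period $n$. Hence $O_g(\tau)$ is obtained from $G^*$ by moving mass $\varepsilon_n$.

Let $\sigma$ be supplied by (V), and let $(w_\sigma,r_\sigma)$ be its plan. For $h\in\mathcal X_t$, put
$$r'(h,b)=\sum_{a:\,\rho_t(a)=b}r_\sigma(h,a).$$
Then $(w_\sigma,r')\in R$: condition (R1) holds with equality by (P2), and (R2) holds because $\rho_t$ maps into $\mathcal Y_t$ when $\delta_t=0$. Also $Fr'=Fr_\sigma=O_f(\sigma)$, because $r'$ and $r_\sigma$ differ only in periods where $F$ vanishes. Therefore
$$\langle u,G^*\rangle-2\varepsilon_n\ \le\ \langle u,O_g(\tau)\rangle\ \le\ \langle u,Fr'\rangle\ \le\ \langle u,G^*\rangle-\|u\|^2.$$
As before, $u=0$, so $Fr=G^*$.

*Count the mass.* Since $Fr$ has total mass one, the identity in (M) gives
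$$\sum_{\theta,h}F(\theta,h)\Big(w(h^-)-\sum_br(h,b)\Big)=0.$$
So the inequality in (M) is an equality at every possible history in a period with $\delta_t>0$. By (R2), it is also an equality when $\delta_t=0$. That inequality is the sum of the inequalities (R1), so each of them is an equality at every possible history. This is (P2) for the control map $\xi$. Lemma 2(ii) now gives a stochastic matrix $\gamma$ with $F^{\xi,\gamma}\gamma=Fr=G^{\xi,\mathrm{id}}$. ∎

## References

Blackwell, D. (1951): "Comparison of Experiments," *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 93–102.

Blackwell, D. (1953): "Equivalent Comparisons of Experiments," *Annals of Mathematical Statistics*, 24, 265–272.

Blackwell, D. (1956): "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific Journal of Mathematics*, 6, 1–8.

de Oliveira, H. (2018): "Blackwell's Informativeness Theorem Using Diagrams," *Games and Economic Behavior*, 109, 126–131.

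Derman, C. and R. E. Strauch (1966): "A Note on Memoryless Rules for Controlling Sequential Control Processes," *Annals of Mathematical Statistics*, 37, 276–278.

Greenshtein, E. (1996): "Comparison of Sequential Experiments," *Annals of Statistics*, 24, 436–448.

Hogeboom-Burr, I. and S. Yüksel (2020): "Comparison of Information Structures for Zero-Sum Games and a Partial Converse to Blackwell Ordering in Standard Borel Spaces," arXiv:2005.06673.

Lehrer, E. and E. Shmaya (2008): "Two Remarks on Blackwell's Theorem," *Journal of Applied Probability*, 45, 580–586.

Leshno, M. and Y. Spector (1992): "An Elementary Proof of Blackwell's Theorem," *Mathematical Social Sciences*, 25, 95–98.

Perez-Richet, E. (2017): "A Proof of Blackwell's Theorem," working paper, hal-03393159.

Renou, L. and X. Venel (2024): "Comparing Experiments in Discounted Problems," arXiv:2405.16458.

von Neumann, J. and O. Morgenstern (1944): *Theory of Games and Economic Behavior*, Princeton University Press.

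von Stengel, B. (1996): "Efficient Computation of Behavior Strategies," *Games and Economic Behavior*, 14, 220–246.

Whitmeyer, M. and C. Williams (2024): "Comparisons of Sequential Experiments for Additively Separable Problems," arXiv:2405.13709.
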